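# The Exact Asymptotic Tradeoff Between Uplink Energy and Accuracy in Strongly Convex Federated Edge Learning with Memoryless Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning (FEEL) with streaming data, the server must follow the minimizer of a loss that changes with every new sample. We determine how much radiated uplink energy this requires. The model has dimension $d$, and the sample losses are smooth and strongly convex, with Lipschitz Hessians and bounded minimizers. Each device receives batches of bounded size, drawn independently over time from its own unknown distribution with nonsingular gradient covariance. The uplink is a Rayleigh fading multiple-access channel with known gains, noiseless feedback, and no peak-power limit.

Suppose that device $k$, with mean gain $\beta_k$, may spend expected energy $(e_k+o(1))\frac{N_0}{2\beta_k}\ln\ln T$ by round $T$, where $N_0$ is the noise level. If every $e_k>d$, the optimal mean squared tracking error, in the local minimax sense, is asymptotically
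$$\frac1t\sum_k\frac{(\operatorname{tr}V_k^{1/2})^2}{e_k-d}.$$
Here $V_k$ is the contribution of device $k$ to the asymptotic covariance of the centralized learner. If some $e_k<d$, the optimal decay exponent drops to $\min_k e_k/d$. The converse covers all interactive protocols, including over-the-air aggregation. The limit is approached by a one-pass algorithm that does not know the distributions and lets one device transmit at a time.

## I. Introduction

In FEEL, wireless devices train a common model without uploading their data. When data keep arriving, training never ends, and the model has to be accurate in every round. The devices therefore need to know how little energy they can spend on communication, and how this energy should be divided among them.

**Table I. Settings and converse results in related work.**

| Reference | Data | Uplink | Accuracy required | Converse |
|---|---|---|---|---|
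| [1] | streams with bounded drift | fading, orthogonal | every round | – |
| [7] | fixed data set | bit pipes | once | order-wise |
| [8] | fixed data set | Gaussian multiple access | once | within a logarithm |
| [10] | known Gauss–Markov source | single link | every round | exact |
| This work | unknown heterogeneous streams | Rayleigh multiple access | every round | exact leading constant |

### A. Motivation and Related Work

Hu, Chen, and Larsson [1] formulated FEEL with streaming data under long-term energy constraints. Their scheduler uses Lyapunov optimization to maximize a heuristic measure of data importance. Their analysis bounds the distance to the minimizer of the accumulated loss by a quantity that does not vanish in general. It leaves open which accuracy a given energy budget permits, and which notion of importance is the right one.

Later work obtains vanishing tracking error for gradient descent [2], treats decentralized versions [3], and studies data admission and retention [4]. These papers do not bound transmit energy from below. Distributed estimators that retain optimal rates or efficiency with increasingly sparse communication appear in [5], [6].

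Converse results are available in two neighboring settings. For a fixed data set, [7] gives minimax bounds under bit constraints, and [8] gives bounds for a Gaussian multiple-access channel that are tight within a logarithmic factor. The latter rest on a relation between Fisher and Shannon information [9]. For a known Gauss–Markov source, sequential rate-distortion theory gives exact tracking limits [10], [11]. Learning differs because the source law is unknown and non-Gaussian. In addition, the target is a nonlinear function of all the data, which no device observes.

### B. Novelty and Contributions

Our results assume smooth strongly convex losses, batches that are i.i.d. over time, known channel gains, and noiseless feedback. Section II gives the precise conditions. They are more restrictive on the data than the drift condition of [1].

- We obtain the asymptotic energy–accuracy tradeoff in closed form, with a separate budget for every device. The energy scale is $\ln\ln T$ under Rayleigh fading. The same formula holds on the scale $\ln T$ for static channels with orthogonal access.
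- We identify a threshold. Error of order $1/t$ requires a normalized budget larger than $d$ at every device. Below the threshold, we determine the optimal exponent.
- The formula yields an operational measure of data importance, $\operatorname{tr}V_k^{1/2}$. It also shows that over-the-air aggregation cannot improve the leading constant under independent Rayleigh fading.

To our knowledge, no exact tradeoff was previously available for learning from streams with unknown distributions.

Several ingredients are classical. The algorithm uses analog feedback coding [12], [10], transmission on fading peaks [13], [14], control variates [15], and error feedback [16]. The converse uses the van Trees identity [17], the entropy recursion of [10], and a partition of the receiver noise as in [18].

Two steps connect these ingredients. The converse shows that every accurate protocol must track the score process of each device, and that this cost adds to the cost of learning the distribution itself. The algorithm is arranged so that the nonlinear learning problem becomes, asymptotically, $K$ independent linear tracking problems.

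### C. Paper Organization

Sections II and III give the model and the problem. Section IV describes the algorithm, and Section V states the results. Section VI evaluates them in examples, and Section VII concludes. All proofs are in the Appendix.

## II. System Model

There are $K$ devices and a model $\theta\in\mathbb R^d$. In round $t$, device $k$ receives a possibly empty batch $\mathcal B_k(t)$ of at most $b$ samples. The batches are independent over $k$ and $t$, and $\mathcal B_k(t)$ has law $P_k$. Thus $P_k$ describes both the number of arrivals and their content. We write $P=(P_1,\dots,P_K)$ and
$$f_{k,t}(\theta)=\sum_{z\in\mathcal B_k(t)}\ell(\theta;z),\qquad F_k=\mathbb E f_{k,t}.$$
The minimizers of the accumulated loss and of the population loss are
$$\theta^{t,*}=\arg\min_\theta\sum_{n\le t}\sum_k f_{k,n}(\theta),\qquad \theta^*=\arg\min_\theta\sum_kF_k(\theta).$$
We set $\theta^{t,*}=0$ until the first sample arrives. Let
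$$H_k=\nabla^2F_k(\theta^*),\qquad H=\sum_kH_k,\qquad \Sigma_k=\operatorname{Cov}\big(\nabla f_{k,t}(\theta^*)\big),$$
and put $V_k=H^{-1}\Sigma_kH^{-1}$ and $V=\sum_kV_k$.

**Assumption 1** (Losses). For every $z$, the loss $\ell(\cdot;z)$ has an $L_1$-Lipschitz Hessian satisfying $\mu_0\mathbf I\preceq\nabla^2\ell\preceq L_0\mathbf I$, where $\mu_0>0$. Moreover, $\|\nabla\ell(0;z)\|\le\mu_0\Lambda$.

**Assumption 2** (Distributions). $P$ belongs to the class $\mathcal P$ of laws with $\mathbb E|\mathcal B_k(t)|>a$ and $\Sigma_k\succ0$ for all $k$, where $a>0$.

The constants in these assumptions are known, while $P$ is not. With $\mu=a\mu_0$ and $L=bL_0$, we have $\mu\mathbf I\preceq\nabla^2F_k\preceq L\mathbf I$. All the minimizers above lie in $\Theta=\{\theta:\|\theta\|\le\Lambda\}$, and $V_k\preceq\bar v\mathbf I$ with $\bar v=1+(2L\Lambda/\mu)^2$.

### A. Channel Model

Each round contains a fixed positive number of real channel uses
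$$y=\sum_k\sqrt{h_k(t)}\,x_k+w,\qquad w\sim\mathcal N(0,N_0/2).\tag{1}$$
The noise samples are independent, and data, gains, and noise are mutually independent. We treat two cases.

- **Rayleigh case.** The variables $h_k(t)/\beta_k$ are i.i.d. unit exponentials. Any number of devices may transmit together. We put $\Psi(T)=\ln\ln T$.
- **Static orthogonal case.** Here $h_k(t)=\beta_k$. The server assigns each channel use to one device, and the others stay silent. We put $\Psi(T)=\ln T$.

The current and past gains, all past outputs, and a random seed are known to everyone. A *protocol* chooses each $x_k$ as an arbitrary measurable function of this public information and of the batches that device $k$ has received. The server model $\theta(t)$ is a function of the public information at the end of round $t$. This includes digital and analog transmission with any scheduling and power control.

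### B. Energy Consumption Model

Let $E_k(T)$ be the expected sum of $x_k^2$ over all channel uses through round $T$. It counts radiated uplink energy only. Computation, circuit power, channel estimation, and the downlink are not charged, and there is no peak-power constraint. We measure energy in units of $\kappa_k=N_0/(2\beta_k)$.

## III. The Energy–Accuracy Problem

A protocol *meets the budget* $e=(e_1,\dots,e_K)\in(0,\infty)^K$ at $P$ if
$$\limsup_{T\to\infty}\frac{E_k(T)}{\kappa_k\Psi(T)}\le e_k\quad\text{for all }k.\tag{2}$$
Its tracking and estimation constants are
$$\mathcal T(P)=\limsup_{t\to\infty}t\,\mathbb E\|\theta(t)-\theta^{t,*}\|^2,\qquad
\mathcal R(P)=\limsup_{t\to\infty}t\,\mathbb E\|\theta(t)-\theta^*\|^2 .$$
The first uses the error criterion of [1]. For the centralized learner $\theta(t)=\theta^{t,*}$, the second equals $\operatorname{tr}V$ (Appendix A).

The problem is to minimize $\mathcal T$ and $\mathcal R$ subject to (2). A protocol designed for one $P$ could have $\theta^*$ built in. Lower bounds are therefore stated over the neighborhoods
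$$\mathcal N_\sigma(P)=\{P'\in\mathcal P:\ P'_k\ll P_k,\ |dP'_k/dP_k-1|\le\sigma\text{ for all }k\},$$
where $\sigma>0$ may be arbitrarily small.

## IV. Dynamic Scheduling and Aggregation Algorithm

The algorithm has parameters $\delta>0$ and $e'_k>d$. Put $\rho=1+\delta$, $t_1=1$, and $t_{j+1}=\lceil\rho t_j\rceil$. Block $j$ consists of the $m_j=t_{j+1}-t_j$ rounds in $(t_j,t_{j+1}]$. The server model equals $\theta_j$ throughout this block.

### A. Scheduling Phase

Device $k$ owns the rounds $t\equiv k\pmod K$. In block $j$, such a round is *usable* if $h_k(t)\ge\beta_k\tau_j$, where
$$\tau_j=\max\{1,\ln(m_j/j^2)\}$$
in the Rayleigh case and $\tau_j=1$ in the static case.

In a usable round, the device can send one real symbol $s$ through the input $x_k=s\sqrt{N_0/(2h_k(t))}$. After rescaling, the server receives $s$ plus standard Gaussian noise. The energy spent is at most
$$\kappa_ks^2/\tau_j.\tag{3}$$

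### B. Aggregation Phase

Calibration, described next, supplies coarse public estimates $\bar\theta,\hat H_k,\hat V_k$ of $\theta^*,H_k,V_k$. They are fixed within a block, and we omit their block index. Let $\hat H=\sum_k\hat H_k$. Define
$$\Gamma_k=\mathbf I+\frac{e'_k-d}{\operatorname{tr}V_k^{1/2}}V_k^{1/2},\qquad
\Pi_k=\frac{\operatorname{tr}V_k^{1/2}}{e'_k-d}V_k^{1/2}.\tag{4}$$
These matrices commute, and they satisfy $\operatorname{tr}\Gamma_k=e'_k$ and $(\Gamma_k-\mathbf I)\Pi_k=V_k$. The algorithm uses $\hat\Gamma_k$ and $\hat\Pi_k$, obtained by replacing $V_k$ with $\hat V_k$.

The server keeps an estimate $c_{k,j}$ of each local gradient. Device $k$ keeps a vector queue $Q_{k,j}$ of gradient corrections that it has not yet delivered. Initially $\theta_1=c_{k,1}=Q_{k,1}=0$.

In the first half of block $j$, device $k$ sends the $d$ entries of
$$s_{k,j}=(\delta\hat\Gamma_k\hat\Pi_k^{-1})^{1/2}\hat H^{-1}Q_{k,j}/\sqrt{t_j}.\tag{5}$$
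The server receives $s_{k,j}+w_{k,j}$, where $w_{k,j}\sim\mathcal N(0,\mathbf I)$, and forms
$$\Delta_{k,j}=\sqrt{t_j}\,\hat H(\delta\hat\Gamma_k\hat\Pi_k)^{1/2}(s_{k,j}+w_{k,j}).\tag{6}$$
If there are too few usable rounds, it sets $\Delta_{k,j}=0$.

Let $\tilde\theta_j$ be the projection of $\theta_j$ onto the ball of radius $j^{-1/4}$ around $\bar\theta$. For each round $n$ of the block, the device uses the gradient proxy
$$g_{k,n}=\nabla f_{k,n}(\tilde\theta_j)+\hat H_k(\theta_j-\tilde\theta_j).$$
At the end of the block, the updates are
$$\begin{aligned}
Q_{k,j+1}&=Q_{k,j}-\Delta_{k,j}+\textstyle\sum_{n\in(t_j,t_{j+1}]}(g_{k,n}-c_{k,j}),\\
\theta_{j+1}&=\theta_j-\hat H^{-1}\textstyle\sum_k\Delta_{k,j}/t_{j+1},\\
c_{k,j+1}&=c_{k,j}+\Delta_{k,j}/t_{j+1}+\hat H_k(\theta_{j+1}-\theta_j).
\end{aligned}\tag{7}$$
They preserve $\sum_kc_{k,j}=0$. The channel noise enters the queue through $\Delta_{k,j}$, so later transmissions correct it.

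### C. Calibration

The $i$-th calibration takes place in block $j=i^2$. From the first $i^6$ batches of the block, each device computes the empirical mean gradient, mean Hessian, and gradient covariance at $\bar\theta$.

In the second half of the block, it sends each entry $x$ of these quantities by the scheme of [12]. It first sends $x$, and the received value is the estimate $\hat x_0$. For $l=0,\dots,\lceil6\log_2i\rceil-1$, it then sends $2^{l/2}(\hat x_l-x)$. On receiving $y$, the server sets $\hat x_{l+1}=\hat x_l-2^{-l/2}y/2$. By induction, $\hat x_l-x\sim\mathcal N(0,2^{-l})$. Hence each refinement symbol has unit variance, and the final error has variance at most $i^{-6}$.

For use from the next block on, the server updates its estimates as follows.

- It subtracts $(KL)^{-1}$ times the sum of the received gradients from $\bar\theta$, and projects the result onto $\Theta$.
- It obtains $\hat H_k$ by symmetrizing the received Hessian and clipping its eigenvalues to $[\mu,L]$.
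- With $\hat\Sigma_k$ the received covariance, it obtains $\hat V_k$ by symmetrizing $\hat H^{-1}\hat\Sigma_k\hat H^{-1}$ and clipping its eigenvalues to $[i^{-2},\bar v]$.

The old estimates are kept if the first half of the block has fewer than $i^6$ rounds, or if the usable rounds run out.

**Algorithm 1: Opportunistic tracking with gradient queues**

1. Initialize $\theta_1=c_{k,1}=Q_{k,1}=\bar\theta=0$, $\hat H_k=L\mathbf I$, and $\hat V_k=\mathbf I$.
2. In block $j$, every device sends (5) in its usable rounds and accumulates the proxies $g_{k,n}$.
3. If $j$ is a square, the devices also send their calibration statistics.
4. At the end of the block, apply (6) and (7). Then install any new calibration and go to the next block.

Through round $T$, the algorithm uses the channel $O(\ln T)$ times. It evaluates at most one gradient per sample, apart from a number of calibration evaluations that is polylogarithmic in $T$.

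## V. Convergence Analysis

**Definition 1** (Data importance). The importance of device $k$ is $I_k=\operatorname{tr}V_k^{1/2}$. We define
$$D(P,e)=\sum_{k=1}^K\frac{I_k^2}{e_k-d}$$
if all $e_k>d$, and $D(P,e)=\infty$ otherwise.

### A. Convergence Results

The following theorems hold under Assumptions 1 and 2, in both channel cases of Section II-A.

**Theorem 1** (Achievability). Let $e_k>d$ for all $k$, and let $\varepsilon>0$. There are parameters $\delta$ and $e'$, depending only on $e$, $d$, and $\varepsilon$, such that for every $P\in\mathcal P$, Algorithm 1 meets the budget $e$ and satisfies
$$\mathcal T(P)\le(1+\varepsilon)D(P,e),\qquad \mathcal R(P)\le\operatorname{tr}V+(1+\varepsilon)D(P,e).$$

The proof is given in Appendix B.

**Theorem 2** (Converse). Let $P\in\mathcal P$ and $\sigma>0$. Every protocol that meets a budget $e$ at all points of $\mathcal N_\sigma(P)$ satisfies
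$$\sup_{P'\in\mathcal N_\sigma(P)}\mathcal T(P')\ge D(P,e),\qquad
\sup_{P'\in\mathcal N_\sigma(P)}\mathcal R(P')\ge\operatorname{tr}V+D(P,e),$$
where $V$ is evaluated at $P$.

The proof is given in Appendix C.

**Theorem 3** (Budgets below the threshold). Suppose that $\alpha^*=\min_ke_k/d<1$.

1. For $0<\alpha<\alpha^*$, there is a protocol that meets the budget $e$ and has $\mathbb E\|\theta(t)-\theta^{t,*}\|^2=O(t^{-\alpha})$ at every $P\in\mathcal P$.
2. For $\alpha>\alpha^*$, no protocol has both properties at every point of a neighborhood $\mathcal N_\sigma(P)$.

The proof is given in Appendix D.

**Remark 1.** In the Rayleigh case, Theorem 2 allows simultaneous transmissions, while Algorithm 1 never uses them. Superposition therefore does not improve the leading constant. The reason is that high fading peaks of different devices rarely coincide. Over $t$ rounds, the largest value of $\sum_kh_k/\beta_k$ is asymptotic to $\ln t$, just as for a single device. This is consistent with the gains in [8], where channel uses are scarce and there is no fading. We make no claim about superposition over static channels.

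**Remark 2.** The results are asymptotic in time, with $K$ and $d$ fixed. Since $\ln\ln T$ grows very slowly, start-up and calibration costs can dominate at practical horizons. This scale also relies on the unbounded Rayleigh tail. The static case shows that the threshold and the formula for $D$ are not artifacts of that tail.

## VI. Examples

### A. Optimal Division of the Energy

Fix a target tracking constant $D_0$. By the Cauchy–Schwarz inequality, $\sum_k\kappa_ke_k$ is minimized subject to $D(P,e)\le D_0$ by
$$e_k=d+\frac{I_k\sqrt{\beta_k}}{D_0}\sum_{k'}\frac{I_{k'}}{\sqrt{\beta_{k'}}}.$$
The corresponding total energy is asymptotically
$$\frac{N_0}{2}\left[d\sum_k\frac1{\beta_k}+\frac1{D_0}\Big(\sum_k\frac{I_k}{\sqrt{\beta_k}}\Big)^2\right]\Psi(T).$$
Every device pays a fixed amount proportional to $d/\beta_k$. The rest is divided in proportion to $I_k/\sqrt{\beta_k}$.

Suppose that all $V_k$ coincide, all $\beta_k$ coincide, and the estimation error may exceed the centralized one by a fraction $\varepsilon$. Then $e_k=d+d_{\rm eff}/\varepsilon$, where $d_{\rm eff}=I_k^2/\operatorname{tr}V_k\in[1,d]$. The cost of higher accuracy thus depends on an effective dimension.

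### B. Interpretation of the Data Importance Metric

Let $\ell(\theta;z)=\frac12\|\theta-z\|^2$ with bounded $z$. In each round, device $k$ receives one sample with probability $p_k$. The sample has mean $\bar z_k$ and covariance $C_k\succ0$. Then
$$I_k=\frac{\operatorname{tr}\big[p_kC_k+p_k(1-p_k)(\bar z_k-\theta^*)(\bar z_k-\theta^*)^\top\big]^{1/2}}{\sum_{k'}p_{k'}},$$
where the square root is taken before the trace. The amount of new data and its dissimilarity, which are the two ingredients of the metric in [1], both appear. In this example, dissimilarity matters only through the randomness of the arrivals.

## VII. Conclusions

We have determined the asymptotic tradeoff between radiated uplink energy and accuracy for smooth strongly convex learning from memoryless heterogeneous streams, with known gains and noiseless feedback. The tradeoff depends on the data through one number per device, and it has a threshold at the model dimension. Noisy feedback, peak-power limits, nonstationary streams, and superposition over static channels are not covered by these results.

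## Appendix

For a random vector $X$, we write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The positive constants $C$ and $c$ may change between lines and never depend on a time index.

### A. Linearization of the Optimizer

**Lemma 1.** Let $\bar g_t=\frac1t\sum_{n\le t}\sum_k\nabla f_{k,n}(\theta^*)$. Uniformly over $\mathcal P$,
$$\|\theta^{t,*}-\theta^*+H^{-1}\bar g_t\|_{L^2}=O(1/t).$$

*Proof.* Let $\bar H_t$ be the corresponding average Hessian at $\theta^*$. Both $\bar g_t$ and $\bar H_t-H$ are averages of bounded centered i.i.d. terms. Their $L^4$ norms are therefore $O(t^{-1/2})$.

By Hoeffding's inequality, at least $at/2$ samples arrive by round $t$, except with probability at most $\exp(-ct)$. In that case, strong convexity gives $\|\theta^{t,*}-\theta^*\|\le2\|\bar g_t\|/\mu$. Otherwise the distance is at most $2\Lambda$. Hence its $L^4$ norm is $O(t^{-1/2})$.

Expanding the optimality condition gives
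$$\|H(\theta^{t,*}-\theta^*)+\bar g_t\|\le\|\bar H_t-H\|\,\|\theta^{t,*}-\theta^*\|+C\|\theta^{t,*}-\theta^*\|^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B. Proof of Theorem 1

Choose $e'_k-d=(e_k-d)/(1+\varepsilon/2)$, and take $\delta\le1/(2\max_ke_k^2)$. The constants in $O(\delta)$ and $O(\sqrt\delta)$ below depend only on $e$ and $d$. The notation $o(1)$ refers to $j\to\infty$, with $P$ and $\delta$ fixed.

*1) A likely event.* Let $\mathcal G_j$ be the event that the following hold for all $k$:

- The estimates $\bar\theta,\hat H_k,\hat V_k$ used in block $j$ have errors at most $Cj^{-1/2}$.
- The average of $\nabla^2f_{k,n}(\theta^*)$ over block $j$ is within $j^{-1/2}$ of $H_k$.
- The transmission of $s_{k,j}$ is completed.

We claim that
$$\Pr(\mathcal G_j^c)\le C\exp(-cj^2).\tag{8}$$

For large $j$, the number of usable rounds of a device in each half of block $j$ is binomial with mean at least $cj^2$. Only $O(\ln j)$ rounds are needed. By the Chernoff bound, a shortage has probability at most $C\exp(-cj^2)$. The second condition follows from Hoeffding's inequality, since $m_j$ grows exponentially.

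For the first condition, consider calibration $i$. Its batches are independent of the current $\bar\theta\in\Theta$. Hoeffding's inequality and the Gaussian tail bound show that all received entries are within $C/i$ of their population values at $\bar\theta$, except with probability $C\exp(-ci^4)$. In that case,
$$\|\bar\theta_{\rm new}-\theta^*\|\le(1-\mu/L)\|\bar\theta-\theta^*\|+C/i.$$
If all calibrations with indices in $[i/2,i]$ succeed in this sense, then $\|\bar\theta-\theta^*\|\le C/i$ both before and after calibration $i$.

The population Hessian and gradient covariance are Lipschitz on $\Theta$. Clipping is a Frobenius projection onto a convex set that contains the true matrix for large $i$. Thus $\hat H_k$ and $\hat V_k$ also have errors at most $C/i$. These estimates are used for $i^2<j\le(i+1)^2$, which proves (8).

*2) Error dynamics.* Define
$$\chi_{k,j}=c_{k,j}-\nabla F_k(\theta^*)-H_k(\theta_j-\theta^*),\qquad R_{k,j}=t_j\chi_{k,j}+Q_{k,j}.$$
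With sums over the rounds of block $j$, put
$$\xi_{k,j}=\sum_n\big[\nabla f_{k,n}(\theta^*)-\nabla F_k(\theta^*)\big],$$
$$b_{k,j}=\sum_n\big[\nabla f_{k,n}(\tilde\theta_j)-\nabla f_{k,n}(\theta^*)-H_k(\tilde\theta_j-\theta^*)\big]+m_j(\hat H_k-H_k)(\theta_j-\tilde\theta_j).$$
Then $\sum_n(g_{k,n}-c_{k,j})=\xi_{k,j}-m_j\chi_{k,j}+b_{k,j}$. Substituting in (7) gives the exact recursions
$$\begin{aligned}
R_{k,j+1}&=R_{k,j}+\xi_{k,j}+b_{k,j}-(\hat H_k-H_k)\hat H^{-1}\textstyle\sum_{k'}\Delta_{k',j},\\
Q_{k,j+1}&=Q_{k,j}-\Delta_{k,j}+\xi_{k,j}+b_{k,j}-\tfrac{m_j}{t_j}(R_{k,j}-Q_{k,j}).
\end{aligned}\tag{9}$$

Let $r_{k,j}$, $q_{k,j}$, and $\zeta_{k,j}$ be $R_{k,j}$, $Q_{k,j}$, and $\xi_{k,j}$ multiplied by $H^{-1}/\sqrt{t_j}$. Since $\sum_kc_{k,j}=\sum_k\nabla F_k(\theta^*)=0$,
$$\sqrt{t_j}(\theta_j-\theta^*)=\sum_k(q_{k,j}-r_{k,j}).\tag{10}$$

We compare (9) with the following linear system, started at zero:
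$$\begin{aligned}
r^\circ_{k,j+1}&=\rho^{-1/2}\big[r^\circ_{k,j}+\zeta_{k,j}\big],\\
q^\circ_{k,j+1}&=\rho^{-1/2}\big[(\rho\mathbf I-\delta\Gamma_k)q^\circ_{k,j}-\delta r^\circ_{k,j}+\zeta_{k,j}-(\delta\Gamma_k\Pi_k)^{1/2}w_{k,j}\big].
\end{aligned}\tag{11}$$
The schedule depends only on the gains, so the noises $w_{k,j}$ can be regarded as drawn in advance, whether or not they are used. The inputs $\zeta_{k,j}$ and $w_{k,j}$ are centered, mutually independent, and bounded in $L^4$. Also, $\operatorname{Cov}(\zeta_{k,j})\to\delta V_k$.

Write (11) as $z^\circ_{j+1}=\mathbf Az_j^\circ+\mathbf B\upsilon_j$, where $\upsilon_j$ collects the inputs. The matrix $\mathbf A$ is block triangular and has spectral radius $\rho^{-1/2}<1$. The true state $z_j=(r_{k,j},q_{k,j})_k$ satisfies $z_{j+1}=\mathbf Az_j+\mathbf B\upsilon_j+p_j$, which defines the perturbation $p_j$.

After a completed transmission,
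$$\Delta_{k,j}=\delta\hat H\hat\Gamma_k\hat H^{-1}Q_{k,j}+\sqrt{t_j}\,\hat H(\delta\hat\Gamma_k\hat\Pi_k)^{1/2}w_{k,j}.\tag{12}$$
The matrices in (12) are bounded because of clipping, and $\tilde\theta_j$ is bounded. Hence, on every outcome,
$$\|p_j\|\le C\big(\|z_j\|+\|\upsilon_j\|+\sqrt{t_j}\big).$$
By induction, $\|z_j\|_{L^4}+\|p_j\|_{L^4}\le C^j$.

On $\mathcal G_j$, for large $j$, the projection ball contains $\theta^*$. Therefore
$$\|\tilde\theta_j-\theta^*\|\le\min\{2j^{-1/4},\|\theta_j-\theta^*\|\},\qquad \|\theta_j-\tilde\theta_j\|\le\|\theta_j-\theta^*\|.$$
The Lipschitz property of the Hessians then gives $\|b_{k,j}\|\le Cj^{-1/4}m_j\|\theta_j-\theta^*\|$. On the same event, the estimated matrices are within a deterministic $o(1)$ of the true ones. Since $m_j/t_j\to\delta$, equations (9), (10), and (12) yield
$$\|p_j\|\le o(1)(\|z_j\|+\|\upsilon_j\|)\quad\text{on }\mathcal G_j.$$

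Combining the two bounds with (8),
$$\|p_j\|_{L^2}\le o(1)(1+\|z_j\|_{L^2})+C^j\Pr(\mathcal G_j^c)^{1/4}=o(1)(1+\|z_j\|_{L^2}).$$
Choose an inner-product norm in which $\mathbf A$ has norm $\varrho<1$. Let $d_j$ be the $L^2$ distance between $z_j$ and $z_j^\circ$ in this norm. Since $z_j^\circ$ is bounded in $L^2$, we have $d_{j+1}\le(\varrho+o(1))d_j+o(1)$. Thus
$$\|z_j-z_j^\circ\|_{L^2}\to0.\tag{13}$$

*3) Limiting covariance.* The covariance of (11) converges to the unique solution of its Lyapunov equation. This equation decouples over the devices and over the eigenvectors of $V_k$.

Consider an eigenvalue $v$ of $V_k$, and let $\gamma\in(1,e_k]$ be the corresponding eigenvalue of $\Gamma_k$. Put $\phi=1-\delta(\gamma-1)$. The limiting second moments satisfy
$$\rho M_{rr}=M_{rr}+\delta v,\qquad \rho M_{qr}=\phi M_{qr}-\delta M_{rr}+\delta v.$$
Hence $M_{rr}=v$ and $M_{qr}=0$. It follows that
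$$\rho M_{qq}=\phi^2M_{qq}+\delta^2v+\delta v+\frac{\delta\gamma v}{\gamma-1},$$
and so
$$M_{qq}=\frac v{\gamma-1}\cdot\frac{2\gamma-1+\delta(\gamma-1)}{2\gamma-1-\delta(\gamma-1)^2}.$$
The number $v/(\gamma-1)$ is the corresponding eigenvalue of $\Pi_k$. Therefore
$$\lim_j\operatorname{Cov}(q^\circ_{k,j})\preceq(1+O(\delta))\Pi_k.\tag{14}$$

*4) Accuracy.* Consider the normalized sum
$$H^{-1}\sum_{n\le t_j}\big[\nabla f_{k,n}(\theta^*)-\nabla F_k(\theta^*)\big]/\sqrt{t_j}.$$
It is bounded in $L^2$ and obeys the first recursion of (11), with $\sqrt{t_j/t_{j+1}}$ in place of $\rho^{-1/2}$. Hence it differs from $r^\circ_{k,j}$ by $o(1)$ in $L^2$. Lemma 1, (10), and (13) now give
$$\sqrt{t_j}(\theta_j-\theta^{t_j,*})=\sum_kq^\circ_{k,j}+o(1)\quad\text{in }L^2.$$
The summands are centered and independent, and $\sum_k\operatorname{tr}\Pi_k=D(P,e')$. Consequently,
$$\begin{aligned}
\limsup_jt_j\mathbb E\|\theta_j-\theta^{t_j,*}\|^2&\le(1+O(\delta))D(P,e'),\\
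\limsup_jt_j\mathbb E\|\theta_j-\theta^*\|^2&\le\operatorname{tr}V+(1+O(\delta))D(P,e').
\end{aligned}$$

For $t$ in block $j$, we have $t/t_j\le\rho+o(1)$. Lemma 1 also gives
$$t\,\mathbb E\|\theta^{t,*}-\theta^{t_j,*}\|^2=(t/t_j-1)\operatorname{tr}V+o(1)\le\delta\operatorname{tr}V+o(1).$$
Moreover, $\operatorname{tr}V\le\sum_kI_k^2\le(\max_ke_k)D(P,e')$. Thus both $\mathcal T(P)$ and $\mathcal R(P)-\operatorname{tr}V$ are at most
$$(1+O(\sqrt\delta))D(P,e')=(1+O(\sqrt\delta))(1+\varepsilon/2)D(P,e).$$

*5) Energy.* Since $\hat V_k\succeq j^{-1}\mathbf I$ in block $j$, we always have $\|s_{k,j}\|^2\le Cj\|z_j\|^2$. By (8) and the $L^4$ bound, the contribution of $\mathcal G_j^c$ to $\mathbb E\|s_{k,j}\|^2$ vanishes. From (5), (13), and (14),
$$\limsup_j\mathbb E\|s_{k,j}\|^2\le\delta(1+O(\delta))\operatorname{tr}\Gamma_k=\delta(1+O(\delta))e'_k.$$

Round $T$ lies in block $l=\ln T/\ln\rho+O(1)$. In the Rayleigh case $\tau_j\sim j\ln\rho$, and in the static case $\tau_j=1$. In both cases, $\sum_{j\le l}1/\tau_j\sim\Psi(T)/\ln\rho$. By (3), the symbols (5) cost at most $(1+O(\delta)+o(1))\kappa_ke'_k\Psi(T)$.

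Calibration $i$ costs $O((1+\ln i)/\tau_{i^2})$. The sum of these costs is bounded in the Rayleigh case and is $O(\sqrt l\ln l)$ in the static case. In both cases it is $o(\Psi(T))$.

Since $e'_k<e_k$, a sufficiently small $\delta$, chosen independently of $P$, gives both the budget and the accuracy claims. ∎

### C. Proof of Theorem 2

We use two published results.

- **Gaussian coupling [19].** Consider $n$ centered i.i.d. vectors in $\mathbb R^d$ with norm at most $B$ and covariance $\Sigma$. The quadratic Wasserstein distance between their sum divided by $\sqrt n$ and $\mathcal N(0,\Sigma)$ is at most an absolute constant times $B\sqrt d(1+\ln n)/\sqrt n$.
- **Worst additive noise [20].** If $G\sim\mathcal N(0,m\mathbf I)$ is independent of $\epsilon$, and $\mathbb E\epsilon\epsilon^\top\preceq M$ with $M\succ0$, then $\mathsf I(G;G+\epsilon)\ge\frac12\ln\det(\mathbf I+mM^{-1})$.

Here $\mathsf I$ denotes mutual information. We write $\mathsf h$ for differential entropy.

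Suppose that, for some $D_0\in(0,\infty)$, either $\mathcal T<D_0$ throughout $\mathcal N_\sigma(P)$ or $\mathcal R<\operatorname{tr}V+D_0$ throughout $\mathcal N_\sigma(P)$. We will show that, for all $\lambda_k\ge0$,
$$\sum_k\lambda_k(e_k-d)\ge\frac1{D_0}\Big(\sum_k\sqrt{\lambda_k}\,I_k\Big)^2.\tag{15}$$
Taking $\lambda$ to be a coordinate vector gives $e_k>d$. Taking $\sqrt{\lambda_k}=I_k/(e_k-d)$ then gives $D_0\ge D(P,e)$. Thus (15) proves the theorem.

Projection onto $\Theta$ cannot increase either error, so we assume $\theta(t)\in\Theta$. Fix a small $\eta>0$. The constants in $O(\eta)$ depend only on the model constants and on $P,e,D_0,\lambda$. Additive constants $C$ may also depend on $\eta$ and on the protocol.

*1) A local family.* The function
$$\varphi_k=\Sigma_k^{-1/2}\big[\nabla f_{k,t}(\theta^*)-\nabla F_k(\theta^*)\big]$$
of one batch is bounded and centered, with covariance $\mathbf I$. For small $u=(u_1,\dots,u_K)\in\mathbb R^{Kd}$, define
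$$dP_{k,u}=(1+u_k^\top\varphi_k)\,dP_k.$$
By continuity, $P_u\in\mathcal N_\sigma(P)$ for small $u$.

The score of one batch is $\varphi_k/(1+u_k^\top\varphi_k)$. Let $S_{k,t}$ be its sum over the first $t$ batches of device $k$, and let $S_t$ stack these sums.

By the implicit function theorem, the population minimizer $\theta^*(u)$ is continuously differentiable. Its Jacobian at $u=0$ is $A=[A_1,\dots,A_K]$, where
$$A_k=-H^{-1}\Sigma_k^{1/2},\qquad A_kA_k^\top=V_k.$$

Restrict $u$ to a closed ball around zero on which the Jacobian is within $\eta$ of $A$ and each score covariance is within $\eta$ of $\mathbf I$. By shrinking the ball, we also ensure that, under $P_u$,
$$\big\|\sqrt t(\theta^{t,*}-\theta^*(u))-AS_t/\sqrt t\big\|_{L^2}\le\eta+O(t^{-1/2}).\tag{16}$$
This follows from Lemma 1. Indeed, the centered per-batch term in that lemma, evaluated under $P_u$, and $A_k$ times the score both converge uniformly to $A_k\varphi_k$ as $u\to0$. Their difference is centered and independent across batches.

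*2) Uniform bounds.* For each integer $n\ge3$, consider the set of $u$ in the ball such that, for all $t\ge n$,

- $E_k(t)\le(e_k+\eta)\kappa_k\Psi(t)$ for all $k$, and
- $t$ times the relevant mean squared error is at most $D_0$, or at most $\operatorname{tr}V+D_0$, respectively.

These sets are closed by Fatou's lemma, because the likelihood is continuous in $u$. They cover the ball. By the Baire category theorem, one of them contains an open cube.

Draw $U$ from a product density $\pi$ supported in this cube, with a squared-cosine density in each coordinate. This prior has finite entropy and finite Fisher information. Expectations now include $U$ unless a subscript $u$ is shown.

*3) Reduction to parallel channels.* In the Rayleigh case, put
$$\Xi(t)=\sum_k\frac{h_k(t)}{\beta_k},\qquad \nu_k(t)=\frac{h_k(t)}{\beta_k\Xi(t)}.$$
Give the server the $K$ separate outputs
$$y_k=\sqrt{h_k(t)}\,x_k+w_k,\qquad w_k\sim\mathcal N\big(0,\nu_k(t)N_0/2\big),$$
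with independent noises. Since $\sum_k\nu_k(t)=1$, their sum has the law (1). The original protocol can therefore be run on this sum. The signal-to-noise ratio on link $k$ is $\Xi(t)x_k^2/\kappa_k$.

In the static orthogonal case, use parallel links with $\nu_k=\Xi=1$, and let the protocol read only the assigned link.

In the Rayleigh case, $\Xi(t)$ has a Gamma distribution with unit scale. By a union bound, for a large enough constant $C$,
$$\Xi(t)\le\bar\Xi(t):=(1+\eta)\ln t+C\quad\text{for all }t$$
with probability at least $1-\eta$. Condition on this event from now on. This does not change the law of $U$ or of the data. It multiplies the bounds of Step 2 by at most $1/(1-\eta)$.

Let $\mathrm{SNR}_k(t)$ be the expected sum of the signal-to-noise ratios on link $k$ through round $t$. For any $R>0$, we have
$$\sum_k\lambda_k\mathrm{SNR}_k(t)\ge R\ln t-C\ \text{ for all }t
\quad\Longrightarrow\quad
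R\le\sum_k\lambda_ke_k+O(\eta).\tag{17}$$
This is immediate in the static case. In the Rayleigh case, denote the weighted sum by $s(t)$. Summation by parts gives
$$\sum_k\frac{\lambda_kE_k(T)}{\kappa_k}\ge\sum_{t\le T}\frac{s(t)-s(t-1)}{\bar\Xi(t)}
\ge\sum_{t<T}s(t)\Big(\frac1{\bar\Xi(t)}-\frac1{\bar\Xi(t+1)}\Big)
\ge\frac{R-o(1)}{1+\eta}\ln\ln T.$$
Comparing this with the energy bound proves (17).

Let $Z_k^t$ denote the first $t$ batches of device $k$. Let $Y^t$ consist of the seed, the entire gain sequence, and all parallel outputs through round $t$. The likelihood of the outputs is a product of $K$ factors, and the $k$-th factor involves the data only through $Z_k^t$. Hence
$$Z_1^t,\dots,Z_K^t\text{ are conditionally independent given }(U,Y^t).\tag{18}$$

Now compare the law of $Y^t$, given all the data, with the law obtained when device $k$ sends zeros. The second law does not depend on $(U_k,Z_k^t)$. By the chain rule, the expected relative entropy between the two laws is $\mathrm{SNR}_k(t)/2$. Writing $-k$ for the other devices, we obtain
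$$\begin{aligned}
\tfrac12\mathrm{SNR}_k(t)&\ge\mathsf I(U_k,Z_k^t;Y^t\mid U_{-k},Z_{-k}^t)\\
&\ge\mathsf I(U_k;Y^t\mid U_{-k})+\mathsf I(Z_k^t;Y^t\mid U).
\end{aligned}\tag{19}$$
The second inequality uses the independence of the pairs $(U_k,Z_k^t)$. We bound the last two terms separately.

*4) The cost of learning the distribution.* Under either hypothesis, Lemma 1 and Step 2 give $\mathbb E\|\theta(t)-\theta^*(U)\|^2=O(1/t)$.

Since $A_k$ is invertible and $\eta$ is small, $\|\theta^*(u)-\theta^*(u')\|\ge c\|u_k-u_k'\|$ whenever $u_{-k}=u'_{-k}$. Apply this to two conditionally independent copies of $U_k$ given $(Y^t,U_{-k})$. It gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(U_k\mid Y^t,U_{-k})\le C\,\mathbb E\|\theta(t)-\theta^*(U)\|^2.$$
The Gaussian maximum-entropy bound then yields
$$2\,\mathsf I(U_k;Y^t\mid U_{-k})\ge-d\ln\mathbb E\|\theta(t)-\theta^*(U)\|^2-C\ge d\ln t-C.\tag{20}$$

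*5) Accuracy forces the server to know the scores.* Put
$$X=\sqrt t(\theta(t)-\theta^*(U)),\qquad W=S_t/\sqrt t,\qquad \hat W=\mathbb E[W\mid U,Y^t].$$
Integration by parts in $u$, as in [17], gives
$$\mathbb E\big[(\theta(t)-\theta^*(U))(S_t+\nabla\ln\pi(U))^\top\big]=\mathbb E\Big[\frac{\partial\theta^*}{\partial u}(U)\Big].$$
By the Cauchy–Schwarz inequality, the term containing $\nabla\ln\pi$ tends to zero. Also, $X$ is a function of $(U,Y^t)$. Thus, for large $t$,
$$\mathbb E[X\hat W^\top]=\mathbb E[XW^\top]=A+O(\eta),\qquad \mathbb E[WW^\top]=\mathbf I+O(\eta).\tag{21}$$
It follows that $\mathbb E\|X-AW\|^2=\mathbb E\|X\|^2-\operatorname{tr}V+O(\eta)$. Together with (16), this shows that either hypothesis implies
$$\mathbb E\|X\|^2\le\operatorname{tr}V+D_0+O(\eta).\tag{22}$$

For $k\ne k'$, property (18) gives $\mathbb E[\hat W_k\hat W_{k'}^\top]=\mathbb E[W_kW_{k'}^\top]=0$. The second moment of $\hat W$ is therefore block diagonal. Denote its blocks by $J_k(t)=\mathbb E[\hat W_k\hat W_k^\top]$.

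By (21), the matrix $A_{k,t}=\mathbb E[X\hat W_k^\top]$ is invertible and satisfies $A_{k,t}^\top A_{k,t}\succeq(1-O(\eta))A_k^\top A_k$. In particular, $J_k(t)$ is invertible. Projecting $X$ onto the linear span of $\hat W$ gives
$$\mathbb E\|X\|^2\ge\sum_k\operatorname{tr}\big(A_{k,t}J_k(t)^{-1}A_{k,t}^\top\big).$$
Combining this with (22), we obtain, for large $t$,
$$\sum_k\operatorname{tr}\big(A_kJ_k(t)^{-1}A_k^\top\big)\le\operatorname{tr}V+D_0+O(\eta).\tag{23}$$

*6) The cost of following a score process.* In this step, use the grid $t_0=0$, $t_1=1$, $t_{j+1}=\lceil(1+\eta)t_j\rceil$. Write $m_j=t_{j+1}-t_j$ and $Y_j=Y^{t_j}$. Fix $k$ and $u$, and define
$$N_{k,j}(u)=\frac1{t_j}\mathbb E_u\operatorname{Cov}_u(S_{k,t_j}\mid Y_j).$$
These matrices are uniformly bounded.

By [19], the increment $S_{k,t_{j+1}}-S_{k,t_j}$ can be coupled with $G_j\sim\mathcal N(0,m_j\mathbf I)$ so that their mean squared distance is $O(\eta^2)m_j$. This holds for all large $j$, uniformly in $u$. For the remaining $j$, use any coupling. Generate $G_j$ from its increment with fresh randomness. Then $G_j$ is independent of $(G_{<j},Y_j)$.

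Put $\tilde S_j=\sum_{i<j}G_i$. The coupling errors are centered and independent, so $\mathbb E_u\|\tilde S_j-S_{k,t_j}\|^2=O(\eta^2)t_j$ for large $j$. Hence
$$\epsilon_j=\tilde S_j-\mathbb E_u[S_{k,t_j}\mid Y_j]$$
satisfies $\mathbb E_u\epsilon_j\epsilon_j^\top\preceq t_j(N_{k,j}(u)+C_1\eta\mathbf I)$ for large $j$. The constant $C_1>0$ does not depend on $\eta$ or $u$.

By data processing, the chain rule, and the independence of future increments,
$$\begin{aligned}
\mathsf I_u(Z_k^{t_l};Y_l)&\ge\mathsf I_u(G_{<l};Y_l)=\sum_{j=1}^l\mathsf I_u(G_{<j};Y_j\mid Y_{j-1})\\
&\ge\sum_{j=1}^l\big[\mathsf h_u(\tilde S_j\mid Y_{j-1})-\mathsf h_u(\tilde S_j\mid Y_j)\big]\\
&\ge\sum_{j=1}^{l-1}\big[\mathsf h_u(\tilde S_j+G_j\mid Y_j)-\mathsf h_u(\tilde S_j\mid Y_j)\big]-\frac d2\ln t_l.
\end{aligned}$$
All these entropies are finite, because finite energy makes the mutual information finite. The last line uses
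$$\mathsf h_u(\tilde S_l\mid Y_l)-\mathsf h_u(\tilde S_1\mid Y_0)\le\mathsf h(\tilde S_l)-\mathsf h(\tilde S_1)=\tfrac d2\ln t_l.$$

The $j$-th bracket in the last sum equals $\mathsf I_u(G_j;\tilde S_j+G_j,Y_j)$. By data processing, it is at least $\mathsf I_u(G_j;G_j+\epsilon_j)$. Now apply [20], together with $m_j\ge\eta t_j$ and $\ln(1+\eta/x)\ge\eta/(x+\eta)$. This gives, uniformly in $u$,
$$2\,\mathsf I_u(Z_k^{t_l};Y_l)\ge\eta\sum_{j=1}^{l-1}\operatorname{tr}\Big[\big(N_{k,j}(u)+(C_1+1)\eta\mathbf I\big)^{-1}\Big]-d\ln t_l-C.$$

We average over $U$, using the convexity of the trace of the inverse. At time $t_j$, we have $\mathbb EN_{k,j}(U)=\mathbb E[W_kW_k^\top]-J_k(t_j)$. Hence there is a number $\omega=1+O(\eta)$ such that, for all $k$ and $j$,
$$0\prec\mathbb EN_{k,j}(U)+(C_1+1)\eta\mathbf I\preceq\omega\mathbf I-J_k(t_j).$$
Adding (20) cancels the term $-d\ln t_l$. By (19),
$$\mathrm{SNR}_k(t_l)\ge\eta\sum_{j=1}^{l-1}\operatorname{tr}\big[(\omega\mathbf I-J_k(t_j))^{-1}\big]-C.\tag{24}$$

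*7) Combining the bounds.* For a large $j$, put $M_k=\omega J_k(t_j)^{-1}-\mathbf I\succ0$. Then
$$\operatorname{tr}\big[(\omega\mathbf I-J_k(t_j))^{-1}\big]=\frac{d+\operatorname{tr}M_k^{-1}}{\omega}.$$
Moreover, (23) gives $\sum_k\operatorname{tr}(A_kM_kA_k^\top)\le D_0+O(\eta)$.

The matrix Cauchy–Schwarz inequality gives
$$\operatorname{tr}(M_k^{-1})\,\operatorname{tr}(A_kM_kA_k^\top)\ge\big(\operatorname{tr}(A_k^\top A_k)^{1/2}\big)^2=I_k^2.$$
Applying Cauchy–Schwarz once more, now over $k$,
$$\sum_k\lambda_k\operatorname{tr}M_k^{-1}\ge\frac{\big(\sum_k\sqrt{\lambda_k}I_k\big)^2}{D_0+O(\eta)}.$$

Insert this in (24). We have $\eta l\ge\ln t_l-C$, and $\mathrm{SNR}_k$ is nondecreasing. Hence, for all $t$,
$$\sum_k\lambda_k\mathrm{SNR}_k(t)\ge\frac1\omega\left[d\sum_k\lambda_k+\frac{\big(\sum_k\sqrt{\lambda_k}I_k\big)^2}{D_0+O(\eta)}\right]\ln t-C.$$
Applying (17) and letting $\eta\to0$ proves (15). ∎

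### D. Proof of Theorem 3

For the first claim, choose $e'_k>d$ with $\alpha e'_k<e_k$. Stretch block $j$ over the rounds $(\lceil t_j^{1/\alpha}\rceil,\lceil t_{j+1}^{1/\alpha}\rceil]$, and keep only its first $m_j$ batches. Compute $\tau_j$ from the stretched block length, and leave (5)–(7) unchanged.

Steps 1–3 of Appendix B still apply and give $\mathbb E\|\theta_j-\theta^*\|^2=O(1/t_j)$. By Lemma 1, the tracking error in round $t$ is $O(t^{-\alpha})$. The sum of $1/\tau_j$ through round $T$ is now asymptotic to $\alpha\Psi(T)/\ln\rho$. The normalized energy is therefore at most $(1+O(\delta))\alpha e'_k$, which is below $e_k$ for small $\delta$.

For the second claim, we may assume $\alpha\le1$. Suppose that such a protocol exists. By Lemma 1, its estimation error is also $O(t^{-\alpha})$ at each $P_u$.

Repeat Steps 1–3 of Appendix C, with the error condition in the $n$-th closed set replaced by $\mathbb E_u\|\theta(t)-\theta^*(u)\|^2\le nt^{-\alpha}$. The first inequality of (20), together with (19), gives $\mathrm{SNR}_k(t)\ge\alpha d\ln t-C$. By (17), and letting $\eta\to0$, we obtain $e_k\ge\alpha d$ for every $k$. This contradicts $\alpha>\alpha^*$. ∎
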